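\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Critical H\"older Exponent of the Value Function]{Critical H\"older Exponent of the Value Function for the Stochastic Burgers Equation with L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the smoothness of the value function when the enstrophy of the stochastic Burgers equation is minimized over controls in a ball of $L^2(0,1)$. The Gaussian part of the noise has a trace class covariance $Q\ge cA^{-\kappa}$, where $A$ is the Dirichlet Laplacian and $1/2<\kappa<1$. The jump part is time homogeneous and has moments of all orders in $H^1_0$. We prove that, at positive times, the value function is of class $C^\beta$ on balls for every $\beta<3+\frac1{1+\kappa}$, with norms polynomial in the radius. If $Q$ is comparable to $A^{-\kappa}$, this fails on large balls for every $\beta>3+\frac1{1+\kappa}$ and at every positive time. No admissible covariance allows $\beta>11/3$. The proofs use no exponential moments.
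\end{abstract}
\maketitle

\section{Introduction}

Feedback control of a randomly forced fluid depends on the smoothness of the value function, which solves an infinite dimensional Hamilton--Jacobi--Bellman (HJB) equation. For the Burgers equation with Gaussian noise, this equation was solved by Da Prato and Debussche \cite{DD1,DD2}. Mohan, Sakthivel and Sritharan \cite{MSS} added L\'evy noise. They minimize the enstrophy over controls of norm at most $\rho$, assume that the Gaussian covariance satisfies $Q\ge cA^{-\kappa}$ with $1/2<\kappa<1$, and work in a scale of H\"older spaces on balls with exponential weights. They obtain a mild solution of class $C^1$ and $C^2$ bounds for its Galerkin approximations (Theorem 6.1 and Proposition 5.2 there). Both rest on an exponential moment estimate which is stated without proof. Our question is where, in this scale, the regularity of the value function $v$ ends.

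General theory offers two guesses. The Hamiltonian is of class $C^{1,1}$, and its second derivative jumps across the \emph{switching surface} $\{\|Dv\|=\rho\}$. In finite dimensions, nondegenerate Gaussian noise gains two derivatives, which gives every exponent below $4$. In infinite dimensions, Schauder theory for semigroups with the present smoothing rate gains only $2/(1+\kappa)$ derivatives (see \cite{LR,CL} and also \cite{BF}), which suggests the exponent $2+2/(1+\kappa)$. Recent work on HJB equations in Hilbert spaces includes $C^{1,1}$ regularity of value functions \cite{FSW}, mild solutions for cylindrical stable noise \cite{BGPZ}, and a treatment of damped Navier--Stokes equations with L\'evy noise that avoids exponential moments \cite{GM}. For the present problem we know of no earlier bound on third derivatives and no earlier obstruction to smoothness, even without jumps.

In this paper we show that the answer lies strictly between the two guesses. For time homogeneous jumps with all moments in $H^1_0$, and for $Q$ comparable to $A^{-\kappa}$ as in Example 2.1 of \cite{MSS}, we prove that
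\[
\sup\big\{\beta:\ v(t,\cdot)\in C^\beta(B_R)\big\}=3+\frac1{1+\kappa}
\]
for every $t>0$ and every large ball $B_R\subset L^2(0,1)$. The positive half (Theorem \ref{upper}) holds for every trace class $Q\ge cA^{-\kappa}$, with polynomial weights. The negative half (Theorem \ref{lower}) also shows that the supremum is at most $11/3$ for all such $Q$. We do not decide whether the supremum is attained.

The exponent has a simple heuristic explanation. Near a point where $Dv$ equals $\rho$ times an eigenfunction of $A$ with large eigenvalue $\lambda$, the state crosses the switching surface with speed of order $\lambda$ and normal diffusivity $\lambda^{-\kappa}$. These balance in a layer of width $\lambda^{-1-\kappa}$, across which the third derivative of $v$ changes by about $\lambda^{-1}$. We compute the profile of this layer. To show that nothing worse occurs, we integrate by parts in the two lowest of four frequencies when the state is smooth, and we bound the time spent near the switching surface when the state is rough.

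Several tools are borrowed. The integration by parts is that of Bismut \cite{Bi} and Elworthy and Li \cite{EL}, and the use of the mild equation follows \cite{DD2,MSS}. In place of exponential moments we use the classical $L^1$ contraction, which is familiar in Burgers turbulence \cite{Bo}. Derivative bounds in negative Sobolev norms are standard in weak error analysis \cite{AHJK,BCM}.

Section 2 fixes the problem and the function spaces, and Section 3 rewrites the HJB equation. Sections 4 and 5 contain the estimates for the flow and for the transition semigroup. The main theorems are stated and proved in Section 6.

\section{Mathematical Formulation}

\subsection{Functional Setting}
Let $H=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. Let $A=-D_\xi^2$ with Dirichlet conditions, so that $Ae_k=\lambda_ke_k$ with $e_k=\sqrt2\sin k\pi\xi$ and $\lambda_k=k^2\pi^2$. For real $a$, let $V_a$ be the space with norm $\|u\|_a=\|A^{a/2}u\|$. Put $V=V_1$ and $B(u)=\frac12D_\xi(u^2)$. Fix $T,\rho>0$. The state equation and the value function are
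\begin{gather}
dX=[-AX+B(X)+U]\,dt+dL,\qquad X_0=x\in H,\label{state}\\
v(t,x)=\inf_U\E\Big[\int_0^t\Big(\|X_s\|_1^2+\frac12\|U_s\|^2\Big)ds+\|X_t\|^2\Big],\qquad 0\le t\le T.\notag
\end{gather}
Controls are progressively measurable for the filtration of the noise and satisfy $\|U_s\|\le\rho$. Under the assumptions below, \eqref{state} has a unique solution, which is c\`adl\`ag in $H$ and belongs to $L^2(0,T;V)$ (see \cite{DX} and Theorem 3.1 of \cite{MSS}).

We write $Y^\theta_t(x)$ for the solution with $U=0$ and noise $\theta L$, where $\theta\in[0,1]$. Set $Y=Y^1$ and $\bar Y=Y^0$. The transition semigroup is $S_t\psi(x)=\E\psi(Y_t(x))$.

\subsection{L\'evy Noise and Hypotheses}
Let
\[
dL=Q^{1/2}dW+\int_{\mathcal Z}G(z)\widetilde N(dt,dz),
\]
where $W$ is a cylindrical Wiener process and $\widetilde N$ is an independent compensated Poisson measure with intensity $\mu(dz)\,dt$.

\begin{Ass}\label{ass}
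$(A_1)$ The operator $Q$ is of trace class, and $Q\ge cA^{-\kappa}$ for some $c>0$ and $\kappa\in(1/2,1)$. The latter is equivalent to $\|Q^{-1/2}u\|\le C\|u\|_\kappa$.

$(A_2)$ The coefficient $G$ is deterministic and independent of time, and $\int_{\mathcal Z}\|G(z)\|_1^p\,\mu(dz)<\infty$ for all $p\ge2$.
\end{Ass}

These are the first two hypotheses of \cite{MSS}, for time independent $G$, and they are in force throughout. The case $G=0$ is allowed, and the jumps need not be bounded. We put
\[
\alpha=\frac1{1+\kappa}\in\Big(\frac12,\frac23\Big),\qquad \gamma=\frac{1+\kappa}2=\frac1{2\alpha}<1,
\]
and recall that $V_\kappa\subset L^\infty(0,1)$. Define
\[
K_t=\int_0^te^{-(t-s)A}dL_s,\qquad K_t^*=\sup_{s\le t}\|K_s\|,\qquad |K|_t=\sup_{s\le t}\|K_s\|_\kappa+\|K\|_{L^2(0,t;V)}.
\]
The factorization method for the Gaussian part \cite{DZ} and the maximal inequalities for convolutions with a contraction semigroup \cite{PZ,MPR} give
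\begin{equation}\label{noise}
\E|K|_T^p<\infty\quad\text{for all }p<\infty,\qquad \E(K^*_t)^2\le Ct.
\end{equation}

\subsection{Function Spaces}
Let $B_R$ be the closed ball of radius $R\ge2$ in $H$. For $\beta=j+\delta$, with $j$ an integer and $0\le\delta<1$, the norm $\|\psi\|_{\beta,R}$ of $C^\beta(B_R)$ is the sum of the suprema over $B_R$ of the first $j$ Fr\'echet derivatives and of $\psi$ itself, plus the $\delta$-H\"older seminorm of $D^j\psi$ if $\delta>0$. We write $\psi\in\cP^\beta$ if $\|\psi\|_{\beta,R}\le CR^C$ for all $R\ge2$. A family is \emph{bounded in $\cP^\beta$} if one constant $C$ serves for all its members. The space $\cP^\beta$ is contained in each exponentially weighted space of order $\beta$ used in \cite{MSS}.

Let $\Delta_h\psi(x)=\psi(x+h)-\psi(x)$. We use the usual interpolation inequalities for H\"older norms and the following two facts.
\begin{itemize}
\item If $\beta\le m$, then $|\Delta_{h_1}\cdots\Delta_{h_m}\psi|\le C\|\psi\|_{\beta,R}\max_i\|h_i\|^\beta$, provided that all points of evaluation lie in $B_R$.
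\item If $\psi\in\cP^3$, $3<\beta<4$, and $|\Delta_h^4\psi|\le CR^C\|h\|^\beta$ on $B_R$ for all $R$ and all $\|h\|\le1$, then $\psi\in\cP^\beta$.
\end{itemize}
These statements are classical in $\mathbb R^2$ \cite{Tr}. They extend to $H$ by restriction to affine planes and polarization.

When the initial data lie in $B_R$, the notation $a\lesssim b$ means $a\le CR^Cb$ for deterministic quantities. For random quantities determined by the noise up to time $t$, it means $a\le C(R+|K|_t)^Cb$. By \eqref{noise}, a bound of the second kind with deterministic $b$ gives a bound of the first kind in every $L^p(\Omega)$.

\section{The Hamilton--Jacobi--Bellman Equation}

Let $c_0=\operatorname{Tr}Q+\int_{\mathcal Z}\|G\|^2d\mu$. The energy identity
\begin{equation}\label{energy}
\E\|X_t\|^2+2\E\int_0^t\|X_s\|_1^2\,ds=\|x\|^2+2\E\int_0^t(U_s,X_s)\,ds+c_0t
\end{equation}
removes the enstrophy from the cost. It gives $v(t,x)=\frac12\|x\|^2+\frac12c_0t+w(t,x)$, where
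\begin{equation}\label{w}
w(t,x)=\inf_U\E\Big[\int_0^t\Big((U_s,X_s)+\frac12\|U_s\|^2\Big)ds+\frac12\|X_t\|^2\Big].
\end{equation}
The Hamiltonian is $F(p)=\min_{\|u\|\le\rho}\{(u,p)+\frac12\|u\|^2\}$. We put $f=F(Dv)$, and we prove in Section 5 that
\begin{equation}\label{mild}
w(t)=S_\tau w(t-\tau)+\int_0^\tau S_sf(t-s)\,ds,\qquad 0\le\tau\le t\le T.
\end{equation}
By \eqref{energy} with $U=0$, the case $\tau=t$ is the mild HJB equation of \cite{MSS}.

The switching surface and its normal are described by
\[
\Gamma=\tfrac12\big(\|Dv\|^2-\rho^2\big),\qquad n=D\Gamma=Dv+D^2w\,Dv.
\]
Then $f=\varphi(\Gamma)$, where $\varphi(r)=-r-\rho^2/2$ for $r\le0$ and $\varphi(r)=\rho^2/2-\rho\sqrt{\rho^2+2r}$ for $r\ge0$. The function $\varphi'$ is bounded and Lipschitz, and
\begin{equation}\label{phi}
\varphi''(r)=\rho(\rho^2+2r)^{-3/2}\,\mathbf 1_{\{r>0\}}.
\end{equation}

\section{A-priori Estimates of the Flow}

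For $z\in L^\infty(0,T;H)\cap L^2(0,T;V)$, let $\cE_z(t,s)$ be the evolution operator of $\eta'=-A\eta+D_\xi(z\eta)$. We write $\cE=\cE_Y$ and $\bar\cE=\cE_{\bar Y}$.

\begin{Lem}\label{linear}
Let $m=1+\sup_t\|z_t\|$. For $-1\le a\le b\le\kappa$ and $0\le s<t\le T$,
\begin{align}
\|\cE_z(t,s)h\|_b&\le Cm^C(t-s)^{-(b-a)/2}\|h\|_a,\label{E1}\\
\|\cE_z(t,s)D_\xi g\|&\le Cm^C(t-s)^{-3/4}\|g\|_{L^1}.\label{E2}
\end{align}
Moreover, $\cE_z(t,s)$ is a contraction of $L^1(0,1)$.
\end{Lem}
\begin{proof}
The last claim follows by testing the equation with a smooth approximation of $\operatorname{sgn}\eta$. The heat semigroup satisfies
\begin{gather*}
\|e^{-tA}D_\xi(z\eta)\|\le Cmt^{-3/4}\|\eta\|,\qquad \|e^{-tA}D_\xi(z\eta)\|_\kappa\le Cmt^{-\gamma}\|\eta\|_\kappa,\\
\|e^{-tA}(zD_\xi q)\|_1\le Cmt^{-3/4}\|q\|_1.
\end{gather*}
All these singularities are integrable. Hence the Duhamel term can be absorbed on intervals of length $\tau_*=C^{-1}m^{-C}$. The first inequality, with time weight $(t-s)^{3/4}$, gives \eqref{E2}. The second, with weights $1$ and $(t-s)^\gamma$, gives \eqref{E1} for $(a,b)=(\kappa,\kappa)$ and $(-1,\kappa)$. The third, applied to the adjoint equation, gives the case $(-1,-1)$. Interpolation gives the other cases.

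If $t-s>\tau_*$, split off intervals of length $\tau_*/2$ at both ends. The first piece maps into $H\subset L^1$, the middle piece contracts $L^1$, and the last piece maps $L^1\subset V_{-1}$ into $V_\kappa$.
\end{proof}

\begin{Pro}\label{flow}
Let $x,x'\in B_R$. Uniformly in the control,
\begin{equation}\label{F1}
\|X_t(x)\|\lesssim1,\qquad \|X_t(x)-X_t(x')\|\lesssim\|x-x'\|,\qquad\|X_t(x)-Y_t(x)\|\lesssim t.
\end{equation}
Furthermore,
\begin{equation}\label{F2}
\begin{gathered}
\|Y_t(x)-\bar Y_t(x)\|_\kappa\lesssim1,\\
\|\bar Y_t(x)-\bar Y_t(x')\|_\kappa\lesssim\min\big\{\|x-x'\|_\kappa,\ t^{-\kappa/2}\|x-x'\|\big\}.
\end{gathered}
\end{equation}
The map $(\theta,x)\mapsto Y^\theta_t(x)\in H$ is smooth, and
\begin{equation}\label{F3}
\|\partial_\theta^iD^jY^\theta_t\|\lesssim(K_t^*)^i,\qquad \partial_\theta Y^\theta_t\big|_{\theta=0}=\int_0^t\bar\cE(t,\sigma)\,dL_\sigma.
\end{equation}
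\end{Pro}
\begin{proof}
The function $Z=X-K$ solves
\[
Z'=-AZ+D_\xi\big((Z/2+K)Z\big)+KD_\xi K+U.
\]
The $L^1$ contraction gives $\|Z_t\|_{L^1}\lesssim1$. We also have
\[
\tfrac12\tfrac d{dt}\|Z\|^2+\|Z\|_1^2=-(KZ+K^2/2,D_\xi Z)+(U,Z).
\]
By Nash's inequality $\|Z\|\le C\|Z\|_{L^1}^{2/3}\|Z\|_1^{1/3}$, the right side is at most $\frac12\|Z\|_1^2+C(R+|K|_t)^C$. Thus $\|X_t\|\lesssim1$, and in the same way $\|Y_t^\theta\|\lesssim1$.

The difference of two solutions solves the linear equation whose coefficient $z$ is their average. So \eqref{E1} gives the rest of \eqref{F1} and the second bound in \eqref{F2}. The first bound in \eqref{F2} follows from \eqref{E1} and
\[
Y_t-\bar Y_t=K_t+\int_0^t\cE_z(t,\sigma)D_\xi(z_\sigma K_\sigma)\,d\sigma,\qquad z=\tfrac12(Y+\bar Y).
\]
Smoothness follows from the implicit function theorem in the space of bounded $H$-valued paths. The derivative $\partial_\theta Y^\theta_t$ is the right side of the last formula with $z=Y^\theta$, and $DY_t^\theta=\cE_{Y^\theta}(t,0)$. Each higher derivative is a sum of terms $\int_0^t\cE_{Y^\theta}(t,\sigma)D_\xi(u_\sigma\tilde u_\sigma)\,d\sigma$, where $u$ and $\tilde u$ are derivatives of lower order. Induction and \eqref{E2} give \eqref{F3}.
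\end{proof}

Put $\eta^h_t=\cE(t,0)h$. For two paths $\cT'$ and $\cT''$, set
\[
[\cT',\cT'']_t=\int_0^t\cE(t,\sigma)D_\xi(\cT'_\sigma\cT''_\sigma)\,d\sigma.
\]
The second variation of $Y$ is $\zeta^{h_1,h_2}=[\eta^{h_1},\eta^{h_2}]$. A \emph{tree with leaves $h_1,\dots,h_j$} is a path built from $\eta^{h_1},\dots,\eta^{h_j}$, each used once, by taking brackets and multiplying by deterministic functions of time with values in $[0,1]$.

\begin{Lem}\label{tree}
Let $\cT$ be such a tree, and let $h_1$ be any one of its leaves. If $a\in[-1,0]\cup\{\kappa\}$ and $a\le b\le\kappa$, then
\[
\|\cT_t\|_b\lesssim t^{-(b-a)/2}\|h_1\|_a\prod_{i\ge2}\|h_i\|.
\]
\end{Lem}
\begin{proof}
For one leaf this is \eqref{E1}. Let $\cT=[\cT',\cT'']$, where $\cT'$ contains $h_1$. By \eqref{E1},
\[
\|\cT_t\|_b\lesssim\int_0^t(t-\sigma)^{-(1+b)/2}\|\cT'_\sigma\cT''_\sigma\|\,d\sigma.
\]
If $a=\kappa$, bound the product by $C\|\cT'_\sigma\|_\kappa\|\cT''_\sigma\|$ and use induction. If $a\le0$, bound it by $C\|\cT'_\sigma\|\|\cT''_\sigma\|_\kappa$. Induction then produces the integrable factor $\sigma^{(a-\kappa)/2}$, and the time integral is $Ct^{(1-\kappa)/2}t^{-(b-a)/2}$.
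\end{proof}

\section{Smoothing Properties of the Transition Semigroup}

For $0<s\le T$, set $|h|_s=\min\{s^{-1/2}\|h\|_\kappa,\ s^{-\gamma}\|h\|\}$. Let $\Xi$ be one of $1$, $\zeta_s^{h_1,h_2}$ and $\eta_s^{h_1}\otimes\eta_s^{h_2}$. Put $|\Xi|=1$ in the first case and $|\Xi|=\|h_1\|\|h_2\|$ otherwise. For a function $\Phi$ whose values are, correspondingly, numbers, vectors or bounded bilinear forms, define
\[
\cG(x)=\E\langle\Phi(Y_s(x)),\Xi\rangle.
\]

\begin{Pro}\label{smooth}
(i) If $\Phi\in\cP^\beta$ with $\beta\ge0$, then
\[
\|\partial_h\partial_k\cG\|_{\beta,R}\lesssim|h|_s|k|_s|\Xi|,\qquad \|\cG\|_{\beta+\theta,R}\lesssim s^{-\gamma\theta}|\Xi|\quad(0\le\theta<2).
\]
(ii) Let $\Xi=\eta_s^{h_1}\otimes\eta_s^{h_2}$ and $\Phi=\psi\,n\otimes n$. Suppose that $\psi$ is bounded and Borel, and that $n\in\cP^0$ satisfies $\|n(y)\|_\kappa\lesssim1+\|y\|_\kappa$. Then
\[
|\partial_h\partial_k\cG(x)|\lesssim s^{-1}\big(1+\|\bar Y_s(x)\|_\kappa^2\big)\|h_1\|_{-\kappa}\|h_2\|_{-\kappa}\|h\|_\kappa\|k\|_\kappa.
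\]
\end{Pro}
\begin{proof}
Let $u^h_\sigma=s^{-1}Q^{-1/2}\eta^h_\sigma$ and $I^h=\int_0^s(u^h_\sigma,dW_\sigma)$. By $(A_1)$ and Lemma \ref{tree}, $\|u^h\|_{L^2(0,s;H)}\lesssim|h|_s$.

We use Malliavin calculus in $W$, with the jumps fixed \cite{Nu}. A shift of $W$ in a direction $u\in L^2(0,s;H)$ adds the force $Q^{1/2}u$. The derivative of $Y_t$ in this direction is
\[
\mathcal D_uY_t=\int_0^t\cE(t,\sigma)Q^{1/2}u_\sigma\,d\sigma,
\]
and $\|\mathcal D_uY_t\|_\kappa\lesssim\|u\|_{L^2(0,s;H)}$. The estimates of Section 4 therefore show that $Y$ and all trees have Malliavin derivatives with moments of all orders.

Put $\nabla_h=\partial_h-\mathcal D_{u^h}$. Then $\nabla_hY_t=(1-t/s)\eta^h_t$, which vanishes at $t=s$. For smooth bounded $\Phi$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\partial_h\E\langle\Phi(Y_s),\Xi\rangle=\E\langle\Phi(Y_s),(\nabla_h+I^h)\Xi\rangle.
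\end{equation}
Applying $\partial_h$ or $\nabla_h$ to a tree produces a finite sum of trees with the additional leaf $h$. Since $u^k$ is adapted, we also have
\[
\nabla_kI^h=\frac1s\int_0^s\big(Q^{-1/2}\nabla_k\eta^h_\sigma,dW_\sigma\big)-\int_0^s(u^h_\sigma,u^k_\sigma)\,d\sigma.
\]
Thus \eqref{ibp} can be iterated, and
\begin{equation}\label{ibp2}
\partial_h\partial_k\cG=\E\big\langle\Phi(Y_s),(\nabla_k+I^k)(\nabla_h+I^h)\Xi\big\rangle.
\end{equation}
The forms of these identities integrated along segments pass to dominated pointwise limits of $\Phi$. By a monotone class argument, finite dimensional projection and truncation, they hold for all Borel $\Phi$ of polynomial growth. One more application of \eqref{ibp} shows that their right sides are continuous in $x$.

The second entry in \eqref{ibp2} is a finite sum of products $J\Xi'$. Here $\Xi'$ has the same form as $\Xi$, with $h$ or $k$ possibly added as leaves. The scalar $J$ is a product of at most two of the integrals above, and it contains the remaining ones among $h$ and $k$. By Lemma \ref{tree} and the Burkholder--Davis--Gundy inequality, $h$ and $k$ contribute at most the factors $|h|_s$ and $|k|_s$ to every moment; note that $\|h\|\le C|h|_s$. Derivatives in $x$ only add leaves measured in $H$, so they obey the same bounds.

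This proves the first estimate in (i). The second follows by interpolation with $\|\cG\|_{\beta,R}\lesssim|\Xi|$. For (ii), let $\cT$ be the tree of $\Xi'$ containing $h_i$. Then $|(n(Y_s),\cT_s)|\le\|n(Y_s)\|_\kappa\|\cT_s\|_{-\kappa}$. Apply \eqref{F2}, and Lemma \ref{tree} with $a=b=-\kappa$.
\end{proof}

We can now solve the HJB equation up to the exponent suggested by Schauder theory.

\begin{Pro}\label{base}
The family $w(t)$, $0\le t\le T$, is bounded in $\cP^\beta$ for every $\beta<2+2\alpha$, and it satisfies \eqref{mild}. The gradient $Dw$ is continuous on $(0,T]\times H$. For each $t_0>0$,
\begin{equation}\label{spatial}
\|Dw(t,x)\|_1+\|D^2w(t,x)\|_{\mathcal L(H,V)}\lesssim1,\qquad t_0\le t\le T.
\end{equation}
\end{Pro}
\begin{proof}
By \eqref{F1}, the cost in \eqref{w} is Lipschitz on $B_R$ with constant $CR^C$, uniformly in $t$ and $U$. Since $H$ is separable and $L$ has stationary independent increments, the usual conditioning and concatenation argument gives the dynamic programming principle
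\[
w(t+\tau,x)=\inf_U\E\Big[\int_0^\tau\Big((U_s,X_s)+\frac12\|U_s\|^2\Big)ds+w(t,X_\tau)\Big].
\]
By \eqref{F1} again, the functions $f_\tau(t)=\tau^{-1}\big(w(t+\tau)-S_\tau w(t)\big)$ are bounded in $\cP^0$. For $\tau=t/m$,
\[
w(t)=S_tw(0)+\tau\sum_{j=0}^{m-1}S_{j\tau}f_\tau\big(t-(j+1)\tau\big).
\]
The first term is bounded in every $\cP^\beta$ by \eqref{F3}. The summand $j=0$ tends to zero uniformly on balls. By Proposition \ref{smooth}, the rest of the sum is bounded in $\cP^\beta$ if $\gamma\beta<1$. Letting $m\to\infty$, we find that $w$ is bounded in $\cP^\beta$ for $1<\beta<2\alpha$.

Let the initial points $x_\tau$ tend to $x$ as $\tau\to0$. By \eqref{F1} and Duhamel's formula, $X_\tau-Y_\tau$ differs from $\int_0^\tau e^{-(\tau-s)A}U_s\,ds$ by a term of norm $\lesssim\tau^{5/4}$. Hence, uniformly in $U$,
\[
\E[w(t,X_\tau)-w(t,Y_\tau)]=\E\int_0^\tau(Dw(t,x),U_s)\,ds+o(\tau).
\]
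It follows that $f_\tau(t,x_\tau)\to F(x+Dw(t,x))=f(t,x)$. The function $s\mapsto S_{t-s}w(s)(x)$ has increments $\tau S_{t-s-\tau}f_\tau(s)(x)$. It is therefore Lipschitz, with right derivative $S_{t-s}f(s)(x)$. This proves \eqref{mild}.

Suppose that $w$ is bounded in $\cP^\beta$ with $\beta\in(1,3)\setminus\{2\}$. Since $F$ is of class $C^{1,1}$, $f$ is bounded in $\cP^{\beta-1}$. By \eqref{mild} and Proposition \ref{smooth}, $w$ is bounded in $\cP^{\beta-1+\theta}$ for all $\theta<2\alpha$. As $2\alpha>1$, iteration reaches every exponent below $2+2\alpha$. In particular, $w$ is bounded in $\cP^3$.

Finally, let $\psi$ be $w(0)$ or $f(t-s)$. Then $D\psi$ is Lipschitz on $B_R$ with constant $CR^C$. By Lemma \ref{tree} with $(a,b)=(-1,0)$, both the size and the Lipschitz constant of $\partial_hS_s\psi=\E(D\psi(Y_s),\eta_s^h)$ are $\lesssim s^{-1/2}\|h\|_{-1}$. Inserting this in \eqref{mild} with $\tau=t$ gives \eqref{spatial}. The same equation shows that $w$ is continuous in $t$. So $Dw$ is weakly continuous by the $\cP^2$ bound, and strongly continuous by \eqref{spatial} and the compactness of $V\subset H$.
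\end{proof}

\section{Sharp Regularity of the Value Function}

\begin{Thm}\label{upper}
Let Assumption \ref{ass} hold. For every $t_0>0$ and every $\beta<3+\frac1{1+\kappa}$, the family $v(t,\cdot)$, $t_0\le t\le T$, is bounded in $\cP^\beta$.
\end{Thm}

\begin{Thm}\label{lower}
Let Assumption \ref{ass} hold, and let $\kappa'\in[1/2,\kappa]$ satisfy
\begin{equation}\label{sat}
\liminf_{k\to\infty}\lambda_k^{\kappa'}(Qe_k,e_k)<\infty.
\end{equation}
Then there is $R_0$ such that $v(t,\cdot)\notin C^\beta(B_{R_0})$ for every $t\in(0,T]$ and every $\beta>3+\frac1{1+\kappa'}$.
\end{Thm}

If $Q\le CA^{-\kappa}$, then \eqref{sat} holds with $\kappa'=\kappa$, and the two exponents coincide. For any trace class $Q$ we have $\liminf_kk(Qe_k,e_k)=0$. So \eqref{sat} always holds with $\kappa'=1/2$, which gives the universal bound $11/3$.

Both proofs involve a small length $\eps$, and we need notation for small losses. Fix a small $\iota>0$ and put $\Lambda=\eps^{-\iota}$. We write $a\preceq b$ if $a\le\Lambda^Cb$ for all sufficiently small $\eps$, with $C$ independent of $\iota$. In this section, $O(b)$ denotes a term of size $\preceq b$. We take $\iota$ so small that these powers of $\Lambda$ are dominated by each of the finitely many fixed negative powers of $\eps$ that occur. Note that $\log(1/\eps)\preceq1$.

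If $R\preceq1$, then $\lesssim$ implies $\preceq$ for deterministic quantities, and for random ones on the event $\Omega_0=\{|K|_T\le\Lambda\}$. By \eqref{noise}, the complement of $\Omega_0$ contributes at most $\eps^{10}$ to the expectation of any quantity of size $\lesssim1$.

We first describe the motion of the state relative to the switching surface.

\begin{Lem}\label{expand}
Let $t_0\le t-\tau\le t\le T$ and $\|y\|\preceq1$. Put $\Gamma_\tau=\Gamma(t-\tau,Y_\tau(y))$ and $\bar\Gamma_\tau=\Gamma(t-\tau,\bar Y_\tau(y))$. Then
\begin{equation}\label{drift}
\bar\Gamma_\tau=\Gamma(t,y)-\int_0^\tau\|\bar Y_\sigma\|_1^2\,d\sigma+O\Big(\eps^{10}+\int_0^\tau(1+\|\bar Y_\sigma\|_1)\,d\sigma\Big).
\end{equation}
Let $m_\sigma=\bar\cE(\tau,\sigma)^*n(t-\tau,\bar Y_\tau)$ and $M_\tau=\int_0^\tau(m_\sigma,dL_\sigma)$. Then
\begin{equation}\label{fluct}
|\Gamma_\tau-\bar\Gamma_\tau|\lesssim K^*_\tau,\qquad|\Gamma_\tau-\bar\Gamma_\tau-M_\tau|\lesssim(K_\tau^*)^2.
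\end{equation}
Moreover, for all $d\ne0$ and $r>0$,
\begin{equation}\label{anti}
\Prob(|d+M_\tau|\le r)\le Cr/|d|.
\end{equation}
\end{Lem}
\begin{proof}
Let $q_\sigma=\bar\cE(\tau,\sigma)^*Dw(t-\tau,\bar Y_\tau)$. By \eqref{spatial} and \eqref{E1}, $\|q_\sigma\|_1\preceq1$. Expand $D_y[w(t-\tau,Y^\theta_\tau(y))]$ in $\theta$ about $0$. The constant term is $q_0$, and the linear term has mean zero. The remainder is $\lesssim(K^*_\tau)^2$, by \eqref{F3} and the $\cP^3$ bound on $w$. The integral in \eqref{mild} has gradient $O(\tau)$. Hence \eqref{noise} gives
\begin{equation}\label{adj}
\|Dw(t,y)-q_0\|\preceq\tau+\eps^{10}.
\end{equation}
Since $q'=Aq+\bar YD_\xi q$, we have
\[
\tfrac12\tfrac d{d\sigma}\|\bar Y+q\|^2=-\|\bar Y\|_1^2+\|q\|_1^2+(q,B(\bar Y))+(\bar Y+q,\bar YD_\xi q).
\]
The last three terms are $O(1+\|\bar Y\|_1)$. Integrating and using \eqref{adj}, we obtain \eqref{drift}. The bounds \eqref{fluct} are Taylor's formula for $\theta\mapsto\Gamma(t-\tau,Y_\tau^\theta)$, combined with \eqref{F3}.

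Split $M_\tau$ into its independent Gaussian and jump parts $M^W$ and $M^J$, and let $\varsigma^2=\E(M^W)^2$. By $(A_2)$ and $(A_1)$,
\[
\E(M^J)^2\le C\int_0^\tau\|m_\sigma\|_{-1}^2\,d\sigma\le C\int_0^\tau\|Q^{1/2}m_\sigma\|^2\,d\sigma=C\varsigma^2.
\]
To prove \eqref{anti} we may assume that $|d|\ge4r$ and $\varsigma>0$. If $|d+M_\tau|\le r$, then $|M^J|\ge|d|/2$ or $|M^W|\ge|d|/4$. Condition on $M^J$. The first case has probability at most $(C\varsigma/|d|)(r/\varsigma)$. In the second case, the density of $M^W$ is at most $C/|d|$ on the relevant set, whose length is at most $2r$.
\end{proof}

The next lemma says that a rough state crosses the switching surface quickly.

\begin{Lem}\label{occup}
Let $2t_0\le t\le T$, $\|x\|\preceq1$ and $\lambda=\eps^{-\alpha}$. Define
\[
s_1=\sup\big\{s\in(0,t_0]:\ \|\bar Y_s(x)\|_\kappa^2\ge\lambda^\kappa\big\},
\]
with $s_1=0$ if the set is empty. Then $s_1\preceq1/\lambda$. If $\eps'=\Lambda^{C_0}\eps$ for a fixed $C_0\ge0$, then
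\[
\int_0^{s_1}\Prob\big(|\Gamma(t-s,Y_s(x))|\le\eps'\big)\,ds\preceq\frac\eps\lambda.
\]
\end{Lem}
\begin{proof}
Assume that $s_1>0$. By \eqref{F2}, there is $C_1$ such that, on $\Omega_0$, the path $(\sigma,Y_\sigma(x))$, $\sigma\le s_1$, stays in the closed set
\[
\mathcal N=\big\{(\sigma,y)\in[0,s_1]\times H:\ \|y-\bar Y_\sigma(x)\|_\kappa\le\Lambda^{C_1}\big\}.
\]
Let $(\sigma,y)\in\mathcal N$. By \eqref{F2}, $\|\bar Y_{s_1-\sigma}(y)\|_\kappa\ge\frac12\lambda^{\kappa/2}$. Using \eqref{F2} with $x'=0$ and then interpolation, we get
\[
\lambda^{\kappa/2}\preceq\|\bar Y_\tau(y)\|_\kappa\preceq\|\bar Y_\tau(y)\|_1^\kappa,\qquad 0<\tau\le s_1-\sigma.
\]
Thus $\|\bar Y_\tau(y)\|_1^2\ge4\lambda'$ on this interval, where $\lambda'=\Lambda^{-C_2}\lambda$ for some $C_2$. For $(\sigma,y)=(0,x)$, the energy identity gives $4\lambda's_1\le\frac12\|x\|^2$. This is the first claim.

Let $\mathcal O=\{(\sigma,y)\in\mathcal N:|\Gamma(t-\sigma,y)|\le\eps'\}$, which is a closed set. Let $\Theta\le s_1$ be the supremum, over $(\sigma,y)\in\mathcal O$, of the expected time that $\tau\mapsto(\sigma+\tau,Y_\tau(y))$ spends in $\mathcal O$. By the strong Markov property at the first entrance to $\mathcal O$, the number $\Theta$ bounds this expected time for every starting point. It suffices to show that $\Theta\preceq\eps/\lambda$.

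Fix $(\sigma,y)\in\mathcal O$, and apply Lemma \ref{expand} with $t-\sigma$ in place of $t$. By \eqref{drift},
\begin{equation}\label{down}
\bar\Gamma_\tau\le2\eps'-2\lambda'\tau,\qquad 0\le\tau\le s_1-\sigma.
\end{equation}
Let $\vartheta$ be the first time $\tau$ at which $|K|_\tau>\Lambda$ or $\|K_\tau\|>\Lambda(\sqrt\eps+\tau/\sqrt\eps)$. By \eqref{noise} and Chebyshev's inequality on the intervals $[0,2^j\eps]$,
\[
\Prob(\vartheta\le T)\le\Prob(\Omega_0^c)+C\Lambda^{-2}\sum_{j\ge0}2^{-j}\le\tfrac12.
\]
We distinguish three ranges of time.

If $\eps\le\tau<\vartheta$, then $|\Gamma_\tau-\bar\Gamma_\tau|\preceq\tau/\sqrt\eps$ by \eqref{fluct}. Since $\alpha>1/2$, this is less than $\lambda'\tau$. So \eqref{down} gives $\Gamma_\tau<-\eps'$, and the path is outside $\mathcal O$.

If $\tau<\min(\eps,\vartheta)$ and the path is in $\mathcal O$, then $|\bar\Gamma_\tau+M_\tau|\preceq\eps$ by \eqref{fluct}. By \eqref{anti} and \eqref{down}, this has probability $\preceq\min\{1,\eps/(\lambda\tau)\}$.

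After $\vartheta$, the expected time in $\mathcal O$ is at most $\Theta/2$, by the strong Markov property. Altogether,
\[
\frac\Theta2\preceq\int_0^\eps\min\Big\{1,\frac\eps{\lambda\tau}\Big\}\,d\tau\preceq\frac\eps\lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Suppose that, for some $\delta\in(0,\alpha)$, $w$ is bounded in $\cP^{3+\delta}$ on every interval $[t_0,T]$. By Proposition \ref{base}, this holds when $\delta<2\alpha-1$. We show that it then holds with $\delta$ replaced by any
\[
\delta'<\min\{\delta+2\alpha-1,\ \alpha\}.
\]
Finitely many such steps prove the theorem. Let $t\in[2t_0,T]$ and $\|h\|=\eps$. It suffices to show that, for each $\theta\in(0,2\alpha)$,
\begin{equation}\label{goal}
|\Delta_h^4w(t,x)|\preceq\eps^{2+\delta+\theta}+\eps^{3+\alpha}\qquad\text{if }\|x\|\le\Lambda.
\end{equation}
Indeed, if $\Lambda<\|x\|\le R$, then $|\Delta_h^4w(t,x)|\le CR^C\le CR^{C+4/\iota}\eps^4$. Choosing $\theta$ close to $2\alpha$ and $\iota$ small, we get $|\Delta_h^4w|\lesssim\eps^{3+\delta'}$ in both cases, and the criterion of Section 2 applies.

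\emph{Step 1. Ordering the frequencies.}
Split $h$ into its spectral components on the intervals $4^j\le A<4^{j+1}$ with $2^j\le\eps^{-2}$, and a remainder $h_\infty$. Then $\|h_\infty\|_{-1}\le\eps^3$. By telescoping, $\Delta_h^4w(t,x)$ is a sum of at most $C\log^4(1/\eps)$ differences $\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}\Delta_{h_4}w$. Each $h_i$ is one of the components, and all points of evaluation lie within $4\eps$ of $x$.

If some $h_i$ is $h_\infty$, the difference is $O(\eps^4)$ by \eqref{spatial}. Otherwise, since differences commute, we may assume that $h_1$ and $h_2$ have the two highest frequencies. Then
\begin{equation}\label{order}
\|h_1\|_{-\kappa}\|h_2\|_{-\kappa}\|h_3\|_\kappa\|h_4\|_\kappa\le4\eps^4.
\end{equation}
Use \eqref{mild} with $\tau=t_0$. Its first term is bounded in $\cP^4$ by Proposition \ref{smooth}, so it contributes $O(\eps^4)$. In the integral, $\Delta_{h_1}\Delta_{h_2}S_sf(t-s)$ is an average of translates of $\cG_1+\cG_2$, where
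\begin{align*}
\cG_1&=\E\big[\varphi'(\Gamma)\,(Dn\,\eta_s^{h_1},\eta_s^{h_2})+\varphi'(\Gamma)\,(n,\zeta_s^{h_1,h_2})\big],\\
\cG_2&=\E\big[\varphi''(\Gamma)\,(n,\eta_s^{h_1})(n,\eta_s^{h_2})\big].
\end{align*}
Here $\Gamma$ and $n$ are evaluated at $(t-s,Y_s)$. The chain rule is valid almost everywhere along each segment, because $\varphi'$ is Lipschitz and the derivative of $\Gamma$ vanishes almost everywhere on $\{\Gamma=0\}$.

\emph{Step 2. The regular part.}
The coefficients in $\cG_1$ are bounded in $\cP^\delta$, and $\delta+\theta<3\alpha<2$. Proposition \ref{smooth}(i) gives
\[
|\Delta_{h_3}\Delta_{h_4}\cG_1|\preceq s^{-\gamma\theta}\eps^{2+\delta+\theta}.
\]
This is integrable in $s$, since $\gamma\theta<1$.

\emph{Step 3. The singular part.}
Let $\lambda$ and $s_1$ be as in Lemma \ref{occup}. The times $s\le\eps^2$ contribute $O(\eps^4)$, since $|\cG_2|\preceq\eps^2$.

Let $s>\max(s_1,\eps^2)$. By \eqref{F2}, $\|\bar Y_s(x')\|_\kappa^2\preceq\lambda^\kappa$ whenever $\|x'-x\|\le4\eps$. By \eqref{spatial}, $n$ satisfies the hypothesis of Proposition \ref{smooth}(ii). Together with \eqref{order}, this gives $|\Delta_{h_3}\Delta_{h_4}\cG_2|\preceq s^{-1}\lambda^\kappa\eps^4$. These times contribute $O(\lambda^\kappa\eps^4)$.

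Let $s\le s_1$ and $\|x'-x\|\le4\eps$. On $\Omega_0$, the values of $\Gamma$ at $Y_s(x')$ and $Y_s(x)$ differ by at most $\eps'=\Lambda^{C_0}\eps$, for a suitable $C_0$. By \eqref{phi}, $\varphi''$ is bounded, and it is Lipschitz on each half line. Hence
\[
|\cG_2(x')-\cG_2(x)|\preceq\eps^3+\eps^2\,\Prob\big(|\Gamma(t-s,Y_s(x))|\le\eps'\big).
\]
By Lemma \ref{occup}, these times contribute $O(\eps^3/\lambda)$.

Since $\lambda^\kappa\eps^4=\eps^3/\lambda=\eps^{3+\alpha}$, the estimate \eqref{goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $t\in(0,T]$ and take $t_0=t/2$. Pass to a subsequence along which $b_k^2=\lambda_k^{\kappa'}(Qe_k,e_k)$ converges to some $b^2\ge0$. Fix $\ell\in(\kappa-\frac14,\frac34)$, and put
\[
\lambda=\lambda_k,\qquad \eps=\lambda^{-1-\kappa'},\qquad \tau_1=\eps\lambda^{\ell-1},\qquad \nu=\min\{1-\kappa,\tfrac14\}.
\]
Thus $\eps\le\lambda^{-3/2}$ and $\tau_1\le\lambda^{-7/4}$. For a standard Brownian motion $\mathsf B$, define
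\[
g(r)=\sum_{j=0}^6(-1)^j\binom6j(r+j)_+^2,\qquad \Psi(r)=\int_0^\infty\E\,g(r-\rho u+b\mathsf B_u)\,du.
\]
The function $g$ is continuous, supported in $[-6,0]$, and not identically zero. Since $\rho>0$, the integral converges absolutely and $\Psi$ is bounded. By the Markov property,
\[
g(r)=\lim_{u\downarrow0}u^{-1}\big(\Psi(r)-\E\Psi(r-\rho u+b\mathsf B_u)\big).
\]
Hence $\Psi\not\equiv0$. We construct points $x_k$, bounded independently of $k$ and $t$, such that for each real $r$
\begin{equation}\label{profile}
\Delta_{\eps e_k}^6v(t,x_k+r\eps e_k)=\frac{\eps^3}{\lambda}\Big(\frac12\Psi(r)+o(1)\Big).
\end{equation}
Since $\eps^3/\lambda=\eps^{3+1/(1+\kappa')}$, this proves the theorem.

\emph{Step 1. The points $x_k$.}
By \eqref{energy} and \eqref{w}, we have $w(t,x)\ge-C(1+\|x\|)$ and $w(t,0)\le C$. By \eqref{spatial} and the compactness of $H\subset V_{-1}$, the function $w(t)$ is weakly continuous on balls. Therefore $v(t,x)-\rho(e_k,x)$ has a minimizer $x_k$, whose norm is bounded independently of $k$ and $t$. It satisfies
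\[
Dv(t,x_k)=\rho e_k,\qquad \Gamma(t,x_k)=0,\qquad\|x_k-\rho e_k\|_1\le C.
\]
By \eqref{spatial} and the symmetry of $D^2w$, we have $\|D^2w\,e_k\|\lesssim\lambda^{-1/2}$. For $y=x_k+r\eps e_k$ it follows that
\begin{equation}\label{start}
\Gamma(t,y)=\rho r\eps+O(\eps\lambda^{-1/2}).
\end{equation}

\emph{Step 2. Motion across the layer.}
Let $s\le\tau_1$, and use the notation of Lemma \ref{expand} with $\tau=s$. By \eqref{F2}, $\|\bar Y_\sigma(y)\|_\kappa\lesssim\lambda^{\kappa/2}$. So $z_\sigma=\bar Y_\sigma-e^{-\sigma A}y$ satisfies
\[
\|z_s\|^2+\int_0^s\|z_\sigma\|_1^2\,d\sigma\le\int_0^s\|B(\bar Y_\sigma)\|_{-1}^2\,d\sigma\lesssim s\lambda^\kappa.
\]
We also have $\|e^{-\sigma A}y-\rho e_k\|_1\le C$ for $\sigma\le\tau_1$. Consequently
\begin{equation}\label{speed}
\int_0^s\|\bar Y_\sigma\|_1^2\,d\sigma=\rho^2\lambda s\big(1+O(\lambda^{-\nu/2})\big),\qquad\|\bar Y_s-y\|\lesssim\sqrt{\lambda s}.
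\end{equation}

Duhamel's formula for the adjoint equation and \eqref{E1} give, for $h\in V$,
\[
\|\bar\cE(s,\sigma)^*h-h\|\lesssim(\sqrt s+s\sqrt\lambda)\|h\|_1\lesssim\sqrt s\,\|h\|_1.
\]
Put $\omega=\lambda^{-1}+\lambda\tau_1$. The last bound, together with \eqref{adj} and \eqref{speed}, shows that $Dv(t-s,\bar Y_s)=\rho e_k+O(\sqrt\omega)$ in $H$. Since $\|D^2w\,e_k\|\lesssim\lambda^{-1/2}$, the same holds for $n(t-s,\bar Y_s)$. Using the last bound again with $h=e_k$, we obtain
\[
\|m_\sigma-\rho e_k\|^2\preceq\omega.
\]
The jump part of $(e_k,L_s)$ has variance at most $Cs/\lambda$, by $(A_2)$. Hence
\[
\E\big|M_s-\rho(e_k,Q^{1/2}W_s)\big|^2\preceq\omega s.
\]

Write $s=u\eps/\lambda$, where $0\le u\le\lambda^\ell$. The variable $\beta_u=\eps^{-1}(e_k,Q^{1/2}W_s)$ is centred Gaussian with variance $b_k^2u$. Also $\omega s/\eps^2\le2\lambda^{-\nu}u$. From \eqref{drift}, \eqref{fluct}, \eqref{start} and \eqref{speed} we conclude that
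\begin{equation}\label{layer}
\eps^{-1}\Gamma_s=\rho(r-\rho u+\beta_u)+O\big(\lambda^{-\nu/2}(1+u)\big)+\mathcal R_1+\mathcal R_2,
\end{equation}
where $\E\mathcal R_1^2\preceq\lambda^{-\nu}u$ and $\E|\mathcal R_2|\preceq\lambda^{-1}(1+u)$.

\emph{Step 3. Negligible terms.}
The sixth differences of $v$ and $w$ agree. Apply $\Delta^6_{\eps e_k}$ to \eqref{mild} with $\tau=\tau_1$. By Theorem \ref{upper}, $w$ is bounded in $\cP^{7/2}$ on $[t_0,T]$. Proposition \ref{smooth}(i) therefore gives
\[
|\Delta^6_{\eps e_k}S_{\tau_1}w(t-\tau_1)|\lesssim\eps^{7/2}\,\frac{\eps^2\lambda^\kappa}{\tau_1}\le\frac{\eps^3}\lambda\,\lambda^{\kappa-1/4-\ell}=o\Big(\frac{\eps^3}\lambda\Big).
\]
By \eqref{phi}, the function $\varphi(r)-r_+^2/(2\rho^2)$ has a Lipschitz second derivative. So $f-\Gamma_+^2/(2\rho^2)$ is bounded in $\cP^{5/2}$. Its contribution is
\[
\lesssim\tau_1\eps^{5/2}\le\frac{\eps^3}\lambda\,\lambda^{\ell-3/4}=o\Big(\frac{\eps^3}\lambda\Big).
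\]

For $0\le j\le6$, let $Z_j$ be the value of $\eps^{-1}\Gamma_s$ for the initial point $x_k+(r+j)\eps e_k$, and let $Z_j^0=\rho(r+j-\rho u+\beta_u)$. Put $\mathcal H(Z)=\sum_j(-1)^j\binom6j(Z_j)_+^2$. We have shown that
\begin{equation}\label{main}
\Delta_{\eps e_k}^6v(t,x_k+r\eps e_k)=\frac{\eps^3}\lambda\Big(\frac1{2\rho^2}\int_0^{\lambda^\ell}\E\mathcal H(Z)\,du+o(1)\Big).
\end{equation}

\emph{Step 4. Passage to the limit.}
The function $\Gamma_+^2\circ Y_s$ has a locally Lipschitz gradient, so $|\mathcal H(Z)|\lesssim1$. The variable $\mathcal H(Z^0)=\rho^2g(r-\rho u+\beta_u)$ is bounded.

Let $u\ge\lambda^{\nu/20}$. Then $\mathcal H(Z)=0$ unless some $Z_j$ is positive. By \eqref{layer}, this forces one of $\rho|\beta_u|$, $|\mathcal R_1|$ and $|\mathcal R_2|$ to exceed $\rho^2u/4$. Thus
\[
\E|\mathcal H(Z)|\preceq e^{-u/C}+\lambda^{-\nu}u^{-1}+\lambda^{-1}.
\]
Since $\ell<1$, this range contributes $o(1)$ to the integral in \eqref{main}.

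Let $u\le\lambda^{\nu/20}$. By \eqref{layer}, $\E|Z-Z^0|\preceq\lambda^{-9\nu/20}$. Outside an event of probability at most $\eps^{10}$, we have $|Z^0|\preceq\lambda^{\nu/20}$. Treating the cases $|Z-Z^0|\le1$ and $|Z-Z^0|>1$ separately, we find that on $\Omega_0$
\[
|\mathcal H(Z)-\mathcal H(Z^0)|\preceq(1+|Z^0|)\,|Z-Z^0|.
\]
Hence $\E|\mathcal H(Z)-\mathcal H(Z^0)|\preceq\lambda^{-2\nu/5}$, and the integral of this error over the present range is $o(1)$.

Finally, $b_k^2\to b^2$, and $\E|g(r-\rho u+\beta_u)|\le Ce^{-u/C}$ uniformly in $k$. By dominated convergence, the integral in \eqref{main} tends to $\rho^2\Psi(r)$. This proves \eqref{profile}.
\end{proof}

\begin{Rem}
Theorem \ref{lower} concerns H\"older norms on balls, which are the norms used in \cite{MSS}. Since the failure occurs in one fixed ball, no choice of weight removes it. The points $x_k$ have no convergent subsequence, and we do not claim a singularity at any single point. The endpoint $\beta=3+\frac1{1+\kappa}$ and time dependent jump coefficients are not covered by our results.
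\end{Rem}

\end{document}
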